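# Line Search and Large Relaxation Parameters Can Make the EM Algorithm Exponentially Slow

Claude

*Autonomous unpublished manuscript*

Started from the uniform image, the EM algorithm for emission tomography with $N$ pixels reaches accuracy $\varepsilon$ in the normalized log-likelihood within $\varepsilon^{-1}\log N$ steps. We construct problems, with $N$ and $1/\varepsilon$ polynomial in a parameter $K$, on which EM with exact line search, limited to a fixed fraction of the way to the boundary, needs a number of steps exponential in $K$. Yet each step gains more likelihood than the EM step would. The data of these problems come from a fixed point theorem. The same lower bound holds with explicit rational data for a fixed, polynomially large relaxation parameter with the EM step as a fallback. By contrast, Eggermont's explicit multiplicative algorithm, normalized and given the same safeguards, needs $O(\varepsilon^{-1}\log N+\varepsilon^{-2})$ steps on every emission problem.

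*Key words:* EM algorithm, over-relaxation, line search, multiplicative algorithms, Kullback-Leibler divergence, lower bounds.

*2020 Mathematics Subject Classification:* 65K05, 90C25, 90C60, 92C55.

## 1. Introduction

Maximum likelihood estimation in emission tomography is the problem

$$\text{minimize } l(x)=d(b\|Ax)\quad\text{subject to } x\ge 0, \tag{1.1}$$

where $d(x\|y)=\sum_j \{x_j\log(x_j/y_j)+y_j-x_j\}$. Write $g=\nabla l$, and let $l^*$ be the minimum. EGGERMONT [4] discusses two multiplicative algorithms for it, the *relaxed EM algorithm*

$$x_j^{n+1}=x_j^n\,(1-\omega_n g_j(x^n)),\quad j=1,\dots,N, \tag{1.2}$$

and the *explicit algorithm*

$$x_j^{n+1}=x_j^n/(1+\omega_n g_j(x^n)),\quad j=1,\dots,N. \tag{1.3}$$

His convergence proof for (1.3) uses two monotonicity properties: $l(x^n)$ decreases, and $d(x^*\|x^n)$ nearly decreases for a solution $x^*$. He observes that the second property seems to be missing for (1.2), apart from the EM algorithm. He ends by asking whether the two algorithms really perform differently. We show that in the worst case the difference is exponential.

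For $\omega_n=1$, (1.2) is the EM algorithm, VARDI et al. [12]. From the uniform image it satisfies

$$l(x^n)-l^*\le (\log N)/(n+1), \tag{1.4}$$

see ZHAO [13]. To speed it up, LEWITT and MUEHLLEHNER [8] took $\omega_n>1$, and KAUFMAN [7] chose $\omega_n$ by a line search. It may seem harmless to lengthen a step if the result is better than the EM step and no pixel changes by more than a fraction $\tau$ of its value. However, for every $\tau\in(0,1)$ there is a constant $C$ such that for every $K\ge2$ we can construct a problem with $N\le K^C$ on which such steps of (1.2) give

$$l(x^n)-l^*\ge K^{-C}\quad\text{for all } n\le(1+\tau/96)^K. \tag{1.5}$$

We prove this for exact line search on the permitted interval, with specially tuned data (Theorem 6.1). We also prove it with explicit data for a fixed $\omega\le K^C$ that is used only when it does at least as well as the EM step (Theorem 6.3). Under the same safeguards, and with its iterates normalized, the explicit algorithm satisfies

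$$l(x^n)-l^*\le \frac{\log N}{n}+\frac{2\tau}{\sqrt{(1-\tau)n}} \tag{1.6}$$

on every problem (Theorem 3.2). The relaxation parameters in our examples grow with $K$, so we do not settle the case $\omega_n\approx4$ mentioned in [4].

The earlier results closest to ours are positive. HE and LIU [6] compare EM with its over-relaxed versions near the solution, to the advantage of the latter. TSENG et al. [11] prove global convergence results for a family of line search methods that includes the direction in (1.2). CHOK and VASIL [1] study (1.2) for smooth convex functions on the simplex. They obtain the bound $(\log N)/\sum\omega_n$ under an extra restriction on the steps, and convergence without a rate for line search. Theorem 6.1 shows that line search admits no bound polynomial in $N$ and $1/\varepsilon$, even for (1.1). We know of no earlier superpolynomial lower bound for (1.2) applied to (1.1).

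The source of the delay is the inequality $(1-t)(1+t)<1$. A pixel that has been multiplied $T$ times by $1-t$ needs more than $T$ multiplications by $1+t$ to recover. We arrange that while one pixel recovers, the next one is being suppressed. Chains of growing delays were used for nonconvex problems by DU et al. [3] and LI et al. [9]. Here the chain has to fit into a convex problem which EM solves in polynomially many steps. We build it in a linear program, along a path of edges, in the spirit of MEGIDDO and SHUB [10], and then make an emission problem imitate the linear program.

## 2. Assumptions

In this section we fix the normalization and describe the safeguards.

The matrix $A\in\mathbb R^{M\times N}$ is nonnegative, has no zero row, and has column sums one. The vector $b$ is positive with sum one. Then

$$g_j(x)=1-\sum_i a_{ij}b_i/[Ax]_i .$$

All solutions $x^*$ of (1.1) lie in the simplex $\Sigma=\{x\ge0:\sum_jx_j=1\}$, and $\langle g(x),x\rangle=0$ for positive $x\in\Sigma$. For such $x$ let $E_\omega x$ be the result of a step (1.2); its components have sum one. Let $F_\omega x$ be the result of a step (1.3), rescaled to have sum one.

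Fix $\tau\in(0,1)$. We call a run of either algorithm *safeguarded* if each $x^{n+1}$ is either the EM iterate $E_1x^n$, or is $E_{\omega_n}x^n$ (respectively $F_{\omega_n}x^n$) with

$$\omega_n\ge1,\qquad \omega_n\|g(x^n)\|_\infty\le\tau,\qquad l(x^{n+1})\le l(E_1x^n). \tag{2.1}$$

For (1.2) we consider two specific rules.

**2.1 Line search.** The parameter $\omega_n$ minimizes $l(E_\omega x^n)$ over $0\le\omega\le\max\{1,\tau/\max_jg_j(x^n)\}$.

**2.2 Fixed parameter with fallback.** A number $\omega>1$ is given. If $E_\omega x^n>0$ and $l(E_\omega x^n)\le l(E_1x^n)$, then $x^{n+1}=E_\omega x^n$, and we speak of a *long step*. Otherwise $x^{n+1}=E_1x^n$.

In our examples both rules will produce safeguarded runs.

We need two known inequalities for the EM step. For positive $x\in\Sigma$,

$$l(x)-l(E_1x)\ge d(E_1x\|x), \tag{2.2}$$

$$d(x^*\|x)-d(x^*\|E_1x)\ge l(x)-l^*. \tag{2.3}$$

The first is due to COVER [2]. Proofs of both are in [13], Lemmas 2 and 3.

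Throughout, $\|\cdot\|$ is the Euclidean norm, $D(x)$ is the diagonal matrix with diagonal $x$, and $\mathbf 1$ is a vector of ones.

## 3. A rate for the explicit algorithm

In this section we prove (1.6), by combining the argument of [4], Lemma 4.4, with (2.2). Put $\gamma_n=l(x^n)-l^*$ and $C_\tau=4\tau^2/(1-\tau)$. In a safeguarded run $\gamma_n$ is nonincreasing.

**LEMMA 3.1.** *In a safeguarded run of the explicit algorithm, if $\gamma_{n+1}>0$ then*

$$d(x^*\|x^n)-d(x^*\|x^{n+1})\ge\gamma_n-C_\tau(\gamma_{n+1}^{-1}-\gamma_n^{-1}).$$

PROOF. For an EM step use (2.3). For any other step write $x,g,\omega$ for $x^n,g(x^n),\omega_n$, and let $W=\sum_jx_jg_j^2$. Since $\langle g,x\rangle=0$, the normalizing constant is

$$Z=\sum_j\frac{x_j}{1+\omega g_j}=1+\sum_j\frac{x_j\omega^2g_j^2}{1+\omega g_j}\le1+\frac{\omega^2W}{1-\tau}.$$

By convexity and (2.1), $\gamma_n\le-\langle g,x^*\rangle\le\tau/\omega$. Therefore

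$$d(x^*\|x^n)-d(x^*\|x^{n+1})=-\sum_jx_j^*\log(1+\omega g_j)-\log Z\ge\gamma_n-\frac{\tau^2W}{(1-\tau)\gamma_n^2}.$$

As $|g_j|\le1$, we have $(1-g_j)\log(1-g_j)+g_j\ge g_j^2/4$. So (2.1) and (2.2) give $W\le4(\gamma_n-\gamma_{n+1})$. Finally, $(\gamma_n-\gamma_{n+1})/\gamma_n^2\le\gamma_{n+1}^{-1}-\gamma_n^{-1}$. □

For the uniform image $x^0$ we have $d(x^*\|x^0)\le\log N$. If $\gamma_n>0$, summation gives $n\gamma_n\le\log N+C_\tau/\gamma_n$. Solving for $\gamma_n$, we obtain the following.

**THEOREM 3.2.** *Every safeguarded run of the normalized explicit algorithm from the uniform image satisfies (1.6) for all $n\ge1$.*

## 4. A slow linear program

In this section we construct the chain of delays.

Fix $K\ge2$. The letter $P$ denotes a number $K^C$, where $C$ depends only on $\tau$ and may change between occurrences. We use two small parameters, $\mu=K^{-C_1}$ and, from Section 5 on, $s=K^{-C_2}$. No $P$ depends on $\mu$, on $s$ or on the iteration index. The integer $C_1$ is chosen first and then $C_2$, both depending only on $\tau$. They are taken so large that the finitely many inequalities of the forms $P\mu\le1$ and $Ps^a\le\mu$, $a>0$, used below are true.

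Let $\eta=1/(10K^2)$ and $\alpha_k=1-\eta k(k+1)/2$ for $-1\le k\le K$, so that $0.9\le\alpha_k\le1$. The variables are $\xi=(u,w,z)\in\mathbb R^K\times\mathbb R^K\times\mathbb R$, and the program is

$$\begin{aligned}&\text{minimize } \langle c,\xi\rangle=\sum_k\alpha_kw_k+7z\\ &\text{subject to } \xi\ge0,\quad [B\xi]_k=u_k-2u_{k+1}+u_{k+2}+w_k=1,\quad k=1,\dots,K,\end{aligned} \tag{4.1}$$

with $u_{K+1}=u_{K+2}=0$. The components of a vector $q$ indexed like $\xi$ are written $q(u_i),q(w_i),q(z)$. Whenever $H$ is invertible, in particular for $\xi>0$, define

$$H=BD(\xi)B^T,\qquad \bar v(\xi)=H^{-1}BD(\xi)c,\qquad \hat c(\xi)=c-B^T\bar v(\xi). \tag{4.2}$$

Thus $BD(\xi)\hat c(\xi)=0$. The field $-D(\xi)\hat c(\xi)$ is the entropic gradient field of the linear program, cf. FAYBUSOVICH [5].

For $1\le k\le K$ the *tube* $T_k$ is the set of $\xi>0$ with

$$\|B\xi-\mathbf 1\|_\infty\le\mu,\qquad z\le2,\qquad w_i\le\mu\ \ (i<k),\qquad u_i\le\mu\ \ (i>k).$$

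**LEMMA 4.1.** *Let $\xi\in T_k$. Then $\|\xi\|\le P$ and $\|H^{-1}\|\le P$. Every $q$ with $\|q-\hat c(\xi)\|_\infty\le\mu$ has the following properties, where the assertions involving $u_{k+1}$ are omitted if $k=K$.*

*(a) $|q(u_i)|\le3$ and $|q(w_i)|\le3$ for all $i$, and $|q(z)-7|\le\mu$.*

*(b) $q(w_i)>0$ for $i<k$, and $q(u_i)>0$ for $i\ge k+2$.*

*(c) $q(u_k)+q(u_{k+1})+q(w_k)\ge0$.*

*(d) If $u_k\le\mu$, then $q(u_k)\le-1/2$ and $q(u_{k+1})>0$.*

PROOF. Define $p^k$ by $p^k(u_i)=k-i+1$ for $i\le k$ and $p^k(w_k)=-1$, all other components being zero. Then $Bp^k=0$ and $\langle c,p^k\rangle=-\alpha_k$. Consider the edge points

$$\bar\xi=(0,\mathbf 1,z)+p^1+\dots+p^{k-1}+\theta p^k,\qquad 0\le\theta\le1.$$

They have $\bar u_i\ge1$, $\bar w_i=0$ for $i<k$; $\bar u_k=\theta$, $\bar w_k=1-\theta$; and $\bar u_i=0$, $\bar w_i=1$ for $i>k$.

The inverse of the second difference matrix in (4.1) has entries between $0$ and $K$. Back substitution therefore gives $\|\xi-\bar\xi\|\le P\mu$ for $\theta=\min\{u_k,1\}$, and also for $\theta=0$ if $u_k\le\mu$. In particular $\|\xi\|\le P$.

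For $v\in\mathbb R^K$ put $v_0=v_{-1}=0$ and $\delta_i=v_i-2v_{i-1}+v_{i-2}$. At $\bar\xi$ we have

$$\langle v,Hv\rangle\ge\sum_{i<k}\delta_i^2+\theta\delta_k^2+(1-\theta)v_k^2+\sum_{i>k}v_i^2\ge\|v\|^2/P,$$

since one of $\theta$, $1-\theta$ is at least $1/2$. Hence $\|H^{-1}\|\le P$ at $\xi$ as well, and $\|q-\hat c(\bar\xi)\|_\infty\le P\mu\le\eta/4$.

It remains to examine $\hat c=\hat c(\bar\xi)$. The $z$ column of $B$ is zero, so $\hat c(z)=7$ at every point. The vector $D(\bar\xi)\hat c$ lies in the nullspace of $B$ and vanishes where $\bar\xi$ does. Its $(u,w)$ part is therefore $-\lambda p^k$ for some $\lambda$. If $0<\theta<1$, then $\langle\hat c,p^k\rangle=-\alpha_k$ forces $\lambda>0$. Write $y_i=\hat c(w_i)$. We conclude, by continuity also for $\theta=0,1$, that

$$\hat c(u_i)\le0\ \ (i\le k),\qquad y_k\ge0,\qquad y_i=0\ \ (i>k).$$

Now $y_i=\alpha_i-\bar v_i$, and the second differences of $\alpha$ equal $-\eta$. With $y_0=y_{-1}=1$ this gives

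$$\hat c(u_i)=y_i-2y_{i-1}+y_{i-2}+\eta. \tag{4.3}$$

Summing over $i\le m$, we find for $1\le m\le k$ that

$$y_{m-1}-y_m=m\eta-\sum_{i\le m}\hat c(u_i)\ge\eta-\hat c(u_m)\ge\eta. \tag{4.4}$$

So all $y_i$ lie in $[0,1]$, and $y_i\ge\eta$ for $i<k$. By (4.3), $|\hat c(u_i)|\le2+\eta$ for all $i$, and $\hat c(u_i)\ge\eta$ for $i\ge k+2$. This proves (a) and (b). By (4.3) and (4.4),

$$\hat c(u_k)+\hat c(u_{k+1})+y_k=\hat c(u_k)+y_{k-1}-y_k+\eta\ge2\eta,$$

which proves (c).

For (d) take $\theta=0$. Then $\bar u_k=0$, so $\lambda=0$. Hence $y_k=0$ and $\hat c(u_i)=0$ for $i<k$. It follows that $\hat c(u_k)=\langle\hat c,p^k\rangle\le-0.9$ and $\hat c(u_{k+1})=y_{k-1}+\eta\ge\eta$. □

A finite or infinite sequence of positive vectors $\xi^0,\xi^1,\dots$ is called *admissible* if $\xi^0\in T_1$, $u_1^0\le2\mu^2$, all terms satisfy $\|B\xi^n-\mathbf 1\|_\infty\le\mu$, and

$$\xi^{n+1}=\xi^n-h_nD(\xi^n)q^n,\qquad \tau/8\le h_n\le\tau/6,\qquad \|q^n-\hat c(\xi^n)\|_\infty\le\mu. \tag{4.5}$$

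Put $\rho=\tau/96$.

**LEMMA 4.2.** *Every term of an admissible sequence lies in a tube, and $w_K^n\ge1/2$ for $n\le(1+\rho)^K$.*

PROOF. By (a), a step from a tube decreases $z$ and multiplies each $u_i$ and $w_i$ by a factor in $[1/2,3/2]$. For $k<K$ let $\Pi=u_ku_{k+1}w_k$. Since $\log(1-t)\le-t-t^2/3$ for $|t|\le1/2$, property (c) shows that a step from $T_k$ satisfies

$$\log(\Pi^{n+1}/\Pi^n)\le-\tfrac13\,h_n^2\,q^n(u_k)^2\le0. \tag{4.6}$$

If moreover $u_k^n\le\mu$, then $-h_nq^n(u_k)\ge\tau/16$ by (d), and so

$$\log(\Pi^{n+1}/\Pi^n)\le-2\rho\log(u_k^{n+1}/u_k^n). \tag{4.7}$$

Let $L_k=(1+\rho)^{k-1}\rho^{-1}\log16$. Suppose that at some time $n_k$,

$$\xi^{n_k}\in T_k,\qquad u_k^{n_k}=\mu e^{-L}\ \text{ with } L\ge L_k. \tag{4.8}$$

This holds for $k=1$ and $n_1=0$, because we may assume $2\mu\le e^{-L_1}$. We show for $k<K$ that the sequence stays in $T_k$, either for good or up to a time $n_{k+1}$ at which (4.8) holds with $k+1$ in place of $k$.

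Let $m$ be the first time after $n_k$ with $u_k>\mu$. By (b) and (d) the sequence stays in $T_k$ up to time $m$, and for good if there is no such time. At time $n_k$ we have $\Pi\le2\mu^2e^{-L}$, so (4.7) gives

$$\Pi^m\le2\mu^2e^{-(1+2\rho)L}.$$

The $k$th constraint gives $u_k+w_k\ge1-2\mu$ whenever $u_{k+2}\le\mu$. Since $u_k^m\le3\mu/2$, we have $w_k^m>\mu$. Let $n_{k+1}\le\infty$ be the first time after $m$ with $w_k\le\mu$.

We argue by induction on $n$, for $m\le n\le n_{k+1}$. Assume that the terms from time $n_k$ to time $n-1$ lie in $T_k$. By (b), $\xi^n$ meets all the conditions defining $T_k$, except possibly $u_{k+1}^n\le\mu$. We have $w_k^n\ge\mu/2$. We also have $u_k^n\ge\mu/2$, because $u_k$ increases whenever it is at most $\mu$. One of these two numbers is at least $1/4$, so $u_k^nw_k^n\ge\mu/8$. By (4.6),

$$u_{k+1}^n\le8\Pi^m/\mu\le16\mu e^{-(1+2\rho)L}\le\mu e^{-L_{k+1}}.$$

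Thus $\xi^n\in T_k$, and if $n=n_{k+1}$ then (4.8) holds for $k+1$.

By (b) the sequence never leaves $T_K$, so all terms lie in tubes. Before time $n_K$, or always if that time is not reached, we have $u_K\le\mu$. Afterwards $u_K^n\le\mu e^{-L_K}(3/2)^{n-n_K}$. Hence $u_K^n\le\mu$ and $w_K^n\ge1-2\mu$ for all $n\le L_K$, and $L_K\ge(1+\rho)^K$. □

## 5. The linear program as an emission problem

In this section we build an emission problem whose gradient imitates a small multiple of $\hat c$.

There is one pixel for each component of $\xi$, and one more, numbered $0$. We give pixel $0$ cost $c_0=0$ and a zero column in $B$. Points of $\Sigma$ are written as

$$x=(x_0,s\xi),\qquad x_0=1-s\langle\mathbf 1,\xi\rangle .$$

The starting point is given by $\xi^\circ=(\mu^2\mathbf 1,\mathbf 1,1)$. The data depend on a vector $v^\circ\in\mathbb R^K$ with $\|v^\circ\|_\infty\le5$, to be chosen later. For $k=1,\dots,K$ let

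$$R_{0j}=s^2c_j/8,\quad \beta_0=-1/2,\qquad R_{kj}=B_{kj}/4,\quad \beta_k=s[B\xi^\circ+sv^\circ]_k/4.$$

There are $M=2K+2$ detectors $(k,\pm)$, $0\le k\le K$, with

$$a_{(k,\pm),j}=(1\pm R_{kj})/M,\qquad b_{(k,\pm)}=(1\pm\beta_k)/M. \tag{5.1}$$

The assumptions of Section 2 hold, and all entries of $A$ and $b$ lie in $[1/(2M),3/(2M)]$.

The starting point can be made uniform. Let $N=1/(s\mu^2)$. Each starting intensity is a positive integer multiple of $1/N$, and we split each pixel into that many identical copies. Copies have equal gradients, so the values of $l$ and the steps under rules 2.1 and 2.2 are unchanged, as is $l^*$. We may therefore work with the unsplit problem.

Put $t=Rx$, so that $t_0=s^3\langle c,\xi\rangle/8$ and $t_k=s[B\xi]_k/4$. On $\Sigma$ we have $|t_k|\le1/2$, and direct computation gives

$$l(x)=\frac1{K+1}\sum_{k=0}^Kf_k(t_k),\qquad g_j(x)=\frac1{K+1}\sum_{k=0}^Kf_k'(t_k)(R_{kj}-t_k), \tag{5.2}$$

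where

$$f_k'(t)=\frac{t-\beta_k}{1-t^2},\qquad \tfrac12\le f_k''(t)\le4\quad(|t|\le\tfrac12).$$

Introduce the scaled residual $v$ and the constant $\kappa$ by

$$v=v^\circ+B(\xi^\circ-\xi)/s,\qquad \kappa=\frac{s^2}{16(K+1)}. \tag{5.3}$$

Then $t_k-\beta_k=-s^2v_k/4$ for $k\ge1$. Hence $g_j=\kappa q_j$, with

$$q_j=\chi\,(c_j-s\langle c,\xi\rangle)-\sum_{k=1}^Kv_k\,\frac{B_{kj}-s[B\xi]_k}{1-t_k^2},\qquad \chi=\frac{1+2t_0}{1-t_0^2}\ge1. \tag{5.4}$$

Let $q$ be the vector of the $q_j$, $j\ne0$. Regarded as a function of independent variables $\xi$ and $v$, it does not involve $v^\circ$. For $\|\xi\|\le P$,

$$q=c-B^Tv+e(\xi,v),\qquad \|e\|+\|\partial_\xi e\|+|q_0|\le Ps(1+\|v\|),\qquad \|\partial_ve\|\le Ps. \tag{5.5}$$

Finally, define

$$G=BD(\xi)q,\qquad V=\frac1s\sum_jx_jq_j^2,\qquad S=\min_{\lambda\in\mathbb R^K,\ m\in\mathbb R}\ \frac1s\sum_jx_j(c_j-[B^T\lambda]_j-m)^2,$$

where the sums include $j=0$. Both $V$ and $S$ are positive for $x>0$, since pixels $0$ and $z$ have the same column in $B$ and different costs. As a function of $x$, $S$ is increasing and homogeneous of degree one. With $h=\kappa\omega$, the step $E_\omega$ reads

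$$\xi'=\xi-hD(\xi)q,\qquad v'=v+(h/s)G. \tag{5.6}$$

Call a positive $x\in\Sigma$ *regular* if its $\xi$ agrees with some point of a tube to within a factor $20$ in every component. By Lemma 4.1, regular points have $\|\xi\|\le P$, $\|H^{-1}\|\le P$ and $x_0\ge1/2$.

**LEMMA 5.1.** *Let $x$ be regular, $0<h=\kappa\omega\le1/6$ and $E_\omega x>0$.*

*(i) If $\|G\|^2\le sV$, then $l$ decreases strictly along the segment from $x$ to $E_\omega x$.*

*(ii) If $l(E_\omega x)\le l(x)$, then $h\|G\|^2\le4sV$.*

PROOF. Let $\varphi(r)=l(E_{r/\kappa}x)$ for $0\le r\le h$. Then $\varphi'(0)=-\kappa sV$. Along the segment, $dt_k/dr=-sG_k/4$ for $k\ge1$, and $|dt_0/dr|\le Ps^3\sqrt V$. By (5.2),

$$\tfrac12\kappa\|G\|^2\le\varphi''(r)\le4\kappa(\|G\|^2+Ps^4V).$$

Under the hypothesis of (i) this gives $\varphi'(r)\le-\kappa sV(1-\tfrac23-Ps^3)<0$. Under that of (ii) it gives $0\ge-\kappa sVh+\kappa h^2\|G\|^2/4$. □

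**LEMMA 5.2.** *At a regular point,*

$$\|v\|\le P(1+\|G\|),\qquad \|q-\hat c(\xi)\|\le P(s+\|G\|), \tag{5.7}$$

$$S\le P,\qquad S\le V\le2S+P\|G\|^2. \tag{5.8}$$

*If $h\|q\|_\infty\le1$, the value $G'$ after the step (5.6) satisfies*

$$\|G'-(I-(h/s)H)G\|\le Ph(1+\|v'\|)\sqrt V. \tag{5.9}$$

PROOF. By (4.2) and (5.5),

$$G=H(\bar v-v)+BD(\xi)e,\qquad q-\hat c=B^T(\bar v-v)+e.$$

Since $\|\bar v\|\le P$, the first identity gives $\|v\|\le P(1+\|G\|)+Ps\|v\|$. Both parts of (5.7) follow.

Taking $\lambda=0$ and $m=0$ shows that $S\le P$. Now use the inner product with weights $x_j/s$ on vectors indexed by all pixels. Let $\mathcal L$ be the span of $\mathbf 1$ and the rows of $B$. By (5.4), the vector $(q_0,q)$ differs from $\chi c$ by an element of $\mathcal L$, so its squared distance to $\mathcal L$ is $\chi^2S$. It is orthogonal to $\mathbf 1$, and its inner products with the rows of $B$ are the $G_k$. After projection orthogonal to $\mathbf 1$, these rows have Gram matrix $\tilde H=H-s(B\xi)(B\xi)^T$. Thus

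$$V=\chi^2S+\langle G,\tilde H^{-1}G\rangle .$$

Since $1\le\chi^2\le2$ and $\|\tilde H^{-1}\|\le P$, we obtain (5.8).

For (5.9), note that $\|D(\xi)q\|\le P\sqrt V$, so that also $\|G\|\le P\sqrt V$. Replacing $v$ by $v'$ changes $G$ by $-H(v'-v)$, up to an error of at most $Ps\|v'-v\|\le Ph\sqrt V$. Then replacing $\xi$ by $\xi'$ changes it by at most $P(1+\|v'\|)\|\xi'-\xi\|$. □

**LEMMA 5.3.** *If $\xi$ lies in a tube and $w_K\ge1/2$, then $l(x)-l^*\ge s^3/(40(K+1))$.*

PROOF. The vector $\xi+p^K/2$ is nonnegative and defines another point of $\Sigma$. At this point $t_1,\dots,t_K$ are unchanged, while $t_0$ is smaller by $\alpha_Ks^3/16$. Now use (5.2), $\alpha_K\ge0.9$, and $f_0'(t)\ge1/2$ for $t\ge0$. □

## 6. Applications to the relaxed EM algorithm

In this section we show that rules 2.1 and 2.2 generate admissible sequences. By (5.7) the task is to keep $G$ small, although by (5.9) a step with $h\ge\tau/8$ tends to magnify it. For line search we achieve this by the choice of $v^\circ$. Under the second rule the fallback steps achieve it.

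### 6.1 Line search

We use a fixed point argument followed by a cone argument, as is customary in the construction of invariant manifolds.

Let $Q=\{v\in\mathbb R^K:\|v\|_\infty\le5\}$, and let $\hat v^0,\hat v^1,\dots$ be any sequence in $Q$. Starting from $\xi^0=\xi^\circ$, define recursively

$$e^n=e(\xi^n,\hat v^n),\qquad h_n=\frac{\tau}{7+e^n(z)},\qquad q^n=c-B^Tv^n+e^n,\qquad \xi^{n+1}=\xi^n-h_nD(\xi^n)q^n,$$

where $v^n$ is the solution of the linear system

$$h_nBD(\xi^n)(c-B^Tv^n+e^n)=s(\hat v^{n+1}-\hat v^n). \tag{6.1}$$

Suppose that $\xi^0,\dots,\xi^n$ is admissible, as is the case for $n=0$. Then $\xi^n$ lies in a tube, $\|e^n\|\le Ps$, and $\tau/8\le h_n\le\tau/6$. System (6.1) has a unique solution, and $\|v^n-\bar v(\xi^n)\|\le Ps$. Since $\bar v_i=\alpha_i-\hat c(w_i)$, Lemma 4.1(a) gives $v^n\in Q$. Also $\|q^n-\hat c(\xi^n)\|_\infty\le Ps\le\mu$.

The step multiplies $z$ by $1-\tau$ and the other components by at least $1/2$, so $\xi^{n+1}>0$. Summing (6.1), we get

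$$B\xi^{n+1}=B\xi^\circ+s(\hat v^0-\hat v^{n+1}), \tag{6.2}$$

whence $\|B\xi^{n+1}-\mathbf 1\|_\infty\le\mu^2+10s\le\mu$. By induction the whole sequence is admissible.

Each $v^n$ depends continuously on $\hat v^0,\dots,\hat v^{n+1}$. So $\{\hat v^n\}\mapsto\{v^n\}$ is a continuous map of the compact convex set $Q^{\mathbb N}$, with the product topology, into itself. By the Schauder-Tychonoff theorem it has a fixed point. Take one, and choose $v^\circ=v^0$.

By (6.2), $v^n$ is now the residual (5.3) of $\xi^n$, so $q^n$ is given by (5.4). The corresponding points $x^n$ thus form a run of (1.2) with $\omega_n=h_n/\kappa>1$. By Lemma 4.1(a) and (5.5), the $z$ component of the gradient is positive and is the largest in absolute value. Therefore

$$\omega_n=\tau/\max_jg_j(x^n)=\tau/\|g(x^n)\|_\infty. \tag{6.3}$$

To see that the line search selects this parameter, it suffices by Lemma 5.1(i) to show that $\|G_n\|^2\le sV_n$ for all $n$. Suppose that $\|G_n\|^2>sV_n$ for some $n$. The right-hand side of (5.9) is then at most $Ps^{-1/2}\|G_n\|$, while $\|(h_n/s)HG_n\|\ge\|G_n\|/(Ps)$. Hence

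$$\|G_{n+1}\|\ge\|G_n\|/(Ps)\ge2\|G_n\|.$$

No pixel more than doubles in the step, so

$$S_{n+1}\le2S_n\le2V_n<2\|G_n\|^2/s\le Ps\|G_{n+1}\|^2.$$

By (5.8), $sV_{n+1}\le Ps\|G_{n+1}\|^2<\|G_{n+1}\|^2$. The supposition therefore holds at time $n+1$ too, and by repetition $\|G_n\|\to\infty$. This is impossible, since (6.1) gives $\|G_n\|\le Ps$.

Lemmas 4.2 and 5.3 and the splitting of pixels now give the first lower bound.

**THEOREM 6.1.** *For every $\tau\in(0,1)$ there is a constant $C$ with the following property. For every $K\ge2$ there is a problem (1.1) with $M=2K+2$ detectors, $N\le K^C$ pixels, and all entries of $A$ and $b$ in $[1/(2M),3/(2M)]$, on which the line search 2.1, started from the uniform image, produces a safeguarded run with*

$$l(x^n)-l^*\ge K^{-C}\quad\text{for all } n\le(1+\tau/96)^K.$$

*Moreover, $l(x^{n+1})<l(E_1x^n)$ for all $n$.*

By (6.3), the same run results if $\max_jg_j$ is replaced by $\|g\|_\infty$ in rule 2.1.

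### 6.2 A fixed parameter with fallback

We now let $v^\circ$ be any vector in $Q$, and apply rule 2.2 with $\omega=\tau/(8\kappa)$. Long steps have $h=\tau/8$, and EM steps have $h=\kappa$. The next lemma says that EM steps reduce $G$ while hardly moving $\xi$.

**LEMMA 6.2.** *Suppose that $\xi$ agrees with a point of a tube to within a factor $10$ in every component, and that $\|G\|^2\le s^{-4/3}S$. Then there is an integer $m_0$ such that, during $m_0$ EM steps from this point, $\|v\|\le Ps^{-2/3}$ and every component of $\xi$ stays within relative distance $s^{1/4}$ of its initial value. After these steps $\|G\|\le Ps$ and $\|G\|^2\le sV$.*

PROOF. Let $S_0\le P$ be the initial value of $S$. We maintain by induction that all pixels are within a factor $2$ of their initial values, and that $\|G\|\le s^{-2/3}\sqrt{S_0}$. Under these conditions the point is regular and $S_0/2\le S\le2S_0$. By (5.5)-(5.7), the norms of $q$, $v$ and $v'$ are at most $P(1+\|G\|)\le Ps^{-2/3}$.

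Fix a number $a=\kappa/(Ps)$ such that $\|I-(\kappa/s)H\|\le1-2a$ at all regular points. By (5.8) and (5.9),

$$\begin{aligned}\|G'\|&\le(1-2a)\|G\|+P\kappa(1+\|G\|)(\sqrt{S_0}+\|G\|)\\ &\le(1-2a+P\kappa s^{-2/3})\|G\|+P\kappa\sqrt{S_0}\\ &\le(1-a)\|G\|+aPs\sqrt{S_0}.\end{aligned}$$

This preserves the bound on $G$.

Take $m_0=\lceil2a^{-1}\log(1/s)\rceil$. Over at most $m_0$ steps, the sum of the numbers $\kappa\|q\|_\infty$ is at most $Ps^{1/3}\log(1/s)\le s^{1/4}/2$. This gives the claim about $\xi$ and, since $x_0\in[1/2,1]$, completes the induction. After $m_0$ steps,

$$\|G\|\le(s^2s^{-2/3}+Ps)\sqrt{S_0}\le Ps\sqrt{S_0},$$

while $V\ge S\ge S_0/2$. □

We first apply the lemma at the starting point $\xi^\circ\in T_1$. There $\|G\|\le P$, and pixels $0$ and $z$ alone show that $S\ge\min_m\{m^2+(7-m)^2\}\ge1$, so the hypothesis holds. During the first $m_0$ EM steps, (5.3) gives

$$\|B\xi-\mathbf 1\|_\infty\le\mu^2+s\|v^\circ-v\|_\infty\le\mu^2+Ps^{1/3}\le\mu. \tag{6.4}$$

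Each of these points therefore lies in $T_1$ and has $u_1\le2\mu^2$. Any of them may begin an admissible sequence.

Next suppose that a long step is taken from a point $\xi$ which ends an admissible sequence. Since $l(E_\omega x)\le l(E_1x)\le l(x)$, Lemma 5.1(ii) and (5.8) give

$$\|G\|^2\le PsS\le Ps,\qquad V\le PS.$$

By (5.7), $\|q-\hat c(\xi)\|\le P\sqrt s$. So by Lemma 4.1(a) and (5.5), the step satisfies $\omega\|g\|_\infty\le\tau$ and multiplies every pixel by a factor in $[1/10,3/2]$. In particular $S'\ge S/10$. By (5.6) and (5.9), $\|v'\|\le Ps^{-1/2}$ and

$$\|G'\|^2\le PS/s\le s^{-4/3}S'.$$

Thus Lemma 6.2 applies after the long step.

Consider the long step together with any number $m\le m_0$ of subsequent EM steps. Their combined effect is to multiply $\xi_j$ by $(1-hq_j)(1+\theta_j)$, where $h=\tau/8$ and $|\theta_j|\le s^{1/4}$. This factor equals $1-h\tilde q_j$ with

$$\|\tilde q-\hat c(\xi)\|_\infty\le P\sqrt s+Ps^{1/4}\le\mu .$$

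Since (6.4) holds again, the combined step has the form (4.5) and extends the admissible sequence by one term.

Finally, the algorithm never takes more than $m_0$ EM steps in a row. After $m_0$ of them the point ends an admissible sequence, so it lies in a tube, and $\|G\|\le Ps$. Then $E_\omega x>0$ by (5.5), (5.7) and Lemma 4.1(a). Since also $\|G\|^2\le sV$, Lemma 5.1(i) gives $l(E_\omega x)<l(E_1x)$, and the long step is taken.

It follows that the $n$th iterate ends an admissible sequence of at most $n$ steps. Lemmas 4.2 and 5.3 yield the second lower bound.

**THEOREM 6.3.** *For every $\tau\in(0,1)$ there is a constant $C$ with the following property. Let $K\ge2$ and $\|v^\circ\|_\infty\le5$, and split the problem (5.1) into $N=1/(s\mu^2)\le K^C$ pixels. Then rule 2.2 with $\omega=2\tau(K+1)/s^2\le K^C$, started from the uniform image, produces a safeguarded run with*

$$l(x^n)-l^*\ge K^{-C}\quad\text{for all } n\le(1+\tau/96)^K.$$

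*For $v^\circ=0$ the entries of $A$ and $b$ are rational, with numerators and denominators of $O(\log K)$ digits.*

### 6.3 The missing monotonicity

The proof of Lemma 4.4 in [4] establishes for the explicit algorithm an inequality of the form

$$d(x^*\|x^n)-d(x^*\|x^{n+1})\ge\lambda\,[l(x^n)-l^*]-\Lambda\,[l(x^n)-l(x^{n+1})], \tag{6.5}$$

with $\lambda>0$ and $\Lambda\ge0$. In our examples $l(x^0)\le\log3$, so (6.5) would imply

$$l(x^n)-l^*\le\frac{\log N+\Lambda\log3}{\lambda n}.$$

By Theorems 6.1 and 6.3, safeguarded runs of (1.2) therefore satisfy no general inequality (6.5) with $1/\lambda$ and $\Lambda$ bounded by polynomials in $M$, $N$ and $\sup_n\omega_n$. This is so however small the fixed fraction $\tau$ may be.

We have made no attempt to optimize $C$. We do not claim that the line search example survives perturbations of the data of size $K^{-O(1)}$. Whether safeguarded runs of (1.2) with $\omega_n\le4$ obey a polynomial bound is also left open.
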